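# Fair Load Balancing in Heavy Traffic with No Memory and Bounded Excess Backlog: Three Servers Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hassan, Hammer and Oommen use a learning automaton to equalize the response times of servers with unknown speeds. We ask whether the dispatcher must store anything at all. We consider Poisson arrivals, $r$ first-come-first-served exponential servers of total capacity 1, load $1-\delta$, and *stateless* rules, which see only the current queue lengths. For each $r\ge3$ we construct one stateless rule that is stable for all service rates and all loads below 1. As $\delta\to0$, its mean backlog exceeds that of a pooled server by $O(1)$, and $\delta$ times the response time at every server converges, in law and in mean, to a unit exponential. For $r=2$ this is impossible. If a stateless rule has excess backlog $o(\log(1/\delta))$ under a pair of unequal rates and under its mirror image, then in the worse of the two cases it is asymptotically no fairer than joining the shortest queue.**

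***Index Terms*—Fair Load Balancing, Stateless Dispatching, Heavy Traffic, Lower Bounds.**

## I. Introduction

Load Balancing (LB) is fair when a user's delay does not depend on the server that handles the request. With unequal servers, equal queues do not achieve this, since a fast server must hold proportionally more requests than a slow one. A fair dispatcher therefore seems to need the speeds, either given in advance or learned.

Yazidi, Hassan, Hammer and Oommen [15] take the second route. Their Learning Automaton (LA) stores $r$ routing probabilities and $r$ moving averages of response times. In their experiments it is fairer than the power-of-two-choices rule, which reads queue lengths and stores nothing. This raises the question of how much of the LA's memory could be dropped if the dispatcher saw all the queues.

In heavy traffic, and for rules with bounded excess backlog, the answer depends on the number of servers. With three or more, all of the memory can be dropped. With two, it cannot.

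### A. Distinctive Properties of the Solution

1. The rule has no estimates, counters or clock, and knows none of the rates. The *imbalance between the queues* records a guess at the service rates, and the service process tests that guess.
2. The imbalance has dimension $r-1$. Discarding a wrong guess requires room to move around the other guesses, which exists only when $r\ge3$.
3. The rule reads all queue lengths, which the LA does not. Its fairness is asymptotic and its constants are very large. It shows what is possible, and is not proposed for deployment.

### B. Contributions of the Paper

- For $r\ge3$ and *any* continuous map $\Phi$ of the open simplex into itself, one stateless rule with bounded excess backlog divides the heavy-traffic backlog in the proportions $\Phi(\mu)$, where $\mu$ is the unknown rate vector (Theorem 1).
- The choice $\Phi(\mu)=\mu$ is asymptotically fair. Its mean response time is asymptotic to $1/\delta$, against $r/\delta$ at the ideal equilibrium of [15].
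- For $r=2$ and excess backlog $o(\log(1/\delta))$, a server's limiting share of the mean backlog cannot increase with its share of the capacity (Theorem 2). This gives a bound on Jain's fairness index that is attained (Corollary 1).

### C. Organization of the Paper

Section II reviews earlier work, and Section III gives the basic facts about stateless rules. Section IV contains the construction and the lower bound. Section V compares the resulting limits, and Section VI concludes.

## II. Background and Related Work

Foschini and Salz [5] showed that Join-the-Shortest-Queue (JSQ) equalizes the queues in heavy traffic and behaves like one pooled server. Eryilmaz and Srikant [3] gave a steady-state treatment. Shortest-Expected-Delay (SED) routing [4] equalizes delays instead, but needs the rates.

Luo and Zubeldia [9] study a broad family of policies that rank the queues after scaling them by a fixed vector. The limiting proportions are then set by that vector. Zhou, Tan and Shroff [16] showed that heavy-traffic optimality leaves a policy much freedom away from the boundary of the state space. Our Lemma 2 is a version of their observation.

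For unknown rates, van Kempen, Sanders, Sloothaak and Wolf [13] learn SED on two servers with bounded regret, by storing rate estimates. Gamarnik, Tsitsiklis and Zubeldia [6] quantify the memory and messages needed for stability. The blind fair policies of [1] and [14] concern many-server systems with central queues. We know of no earlier rule that reaches the heavy-traffic limit of SED with neither the rates nor memory.

Several of our ideas come from other areas. Trying candidate controllers until one works is classical in adaptive control [10], and using the environment as memory appears in reinforcement learning [11]. In our construction, speeding up a server lengthens its queue, which resembles the absolute negative mobility of [2]. The lower bound uses Siegmund's duality [12], and the exponential drift estimates follow Hajek [8].

## III. Stateless Dispatching Rules

Requests arrive in a Poisson stream of rate $\lambda$. Server $i$ is first-come-first-served, with exponential service of rate $\mu_i>0$. The state is the vector $q\in\mathbb Z_+^r$ of queue lengths, including requests in service, and $n=\sum_i q_i$. A *stateless rule* sends an arrival to server $i$ with a probability $p_i(q)$.

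Such a rule is unaffected by the unit of time, so we take $\mu$ in the open simplex $\Delta=\{\mu_i>0,\ \sum_i\mu_i=1\}$ and put $\delta=1-\lambda\in(0,1)$. The empty state is reachable from every state, so there is at most one stationary law. The rule is *stable* if this law exists. We then write $Q$ for the stationary state and $N=\sum_iQ_i$.

Let $T_i$ be the stationary response time of a request sent to server $i$. By level crossing, requests join that server behind $k$ others at rate $\mu_i\Pr(Q_i=k+1)$. Hence $T_i$ is a sum of $Q_i$ independent service times, with $Q_i$ conditioned to be positive, and
$$ET_i=\frac{EQ_i}{\mu_i\Pr(Q_i\ge1)}.\tag{1}$$
As in [15], fairness is measured by Jain's index $J$. Efficiency is measured by the *excess backlog* $\mathcal E$ over a pooled M/M/1 queue:
$$J=\frac{(\sum_iET_i)^2}{r\sum_i(ET_i)^2},\qquad \mathcal E=EN-\frac\lambda\delta .$$

We write $\mathcal G$ for the generator and use the following standard comparison bound [7]. If $W,f,g\ge0$, $g$ is bounded and $\mathcal GW\le-f+g$, then $Ef(Q)\le Eg(Q)$.

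**Lemma 1.** *For a stable rule, let $\iota(n)=\sum_i\mu_i\Pr(N=n,Q_i=0)$. Then*
$$\Pr(N=n)=\sum_{j\le n}\lambda^{n-j}\iota(j),\qquad\sum_n\iota(n)=\delta,\qquad\mathcal E=\frac1\delta\sum_nn\,\iota(n).$$
*In particular, $\Pr(N=n)\le\delta$ and $\mu_i\Pr(Q_i=0)\le\delta$. If $\delta\mathcal E\to0$ as $\delta\to0$, then $\delta N$ is uniformly integrable and converges in law to a unit exponential.*

*Proof.* Balance between consecutive levels gives $\Pr(N=n)-\iota(n)=\lambda\Pr(N=n-1)$. Iterating gives the first identity, and summing it gives the second. Thus $N$ has the law of $N_0+Y$, where $N_0$ and $Y$ are independent, $\Pr(N_0=n)=\delta\lambda^n$ and $\Pr(Y=n)=\iota(n)/\delta$. The remaining claims follow. □

Call a rule *guarded* if it uses a shortest queue whenever $\min_iq_i\le\sqrt n$.

**Lemma 2.** *A guarded rule is stable for all $\mu\in\Delta$ and $\delta\in(0,1)$. For $\delta\le\mu_{\min}/2$ there is a constant $C$, depending only on $\mu$, with*
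$$E\big[N\,\mathbf 1\{\min\nolimits_iQ_i\le1\}\big]\le C\delta.\tag{2}$$
*Consequently $\mathcal E\le C$.*

*Proof.* Let $\phi(k)=\min(k/B,1)$ and $W=\sum_i\sum_{k\le q_i}\phi(k)$. Then
$$\mathcal GW=\lambda\sum_ip_i\phi(q_i+1)-\sum_i\mu_i\phi(q_i).$$
Suppose $n\ge\max(B^2,rB)$. If $q_{\min}\ge B$, this equals $-\delta$. Otherwise the rule is JSQ and some queue is at least $B$. With $t=\phi(q_{\min})$,
$$\mathcal GW\le\lambda(t+1/B)-t-\mu_{\min}(1-t)\le1/B-\min(\delta,\mu_{\min}).$$
For large $B$, Foster's criterion gives stability.

Next let $\psi=\sum_ie^{-\alpha q_i}$. When $q_{\min}\le\sqrt n$,
$$\mathcal G\psi\le-e^{-\alpha q_{\min}}(1-e^{-\alpha})\Big[\lambda-e^\alpha\big(1-\mu_{\min}+e^{-\alpha(n/r-\sqrt n)}\big)\Big].$$
Since $\lambda\ge1-\mu_{\min}/2$, this is at most $-c\psi$ for a small fixed $\alpha$ and all large $n$. When $q_{\min}>\sqrt n$, we have $\psi\le re^{-\alpha\sqrt n}$. As $\mathcal G(n\psi)\le n\mathcal G\psi+\psi$, every state satisfies
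$$\mathcal G(n\psi)\le-c'n\psi+C'(n+1)e^{-\alpha\sqrt n}.$$
The comparison bound and $\Pr(N=n)\le\delta$ give $E[N\psi(Q)]=O(\delta)$, which implies (2). Lemma 1 then bounds $\mathcal E$. □

## IV. Stateless Load Balancing Model

### A. Model

Let $o=(1/r,\dots,1/r)$ and $H=\{x\in\mathbb R^r:\sum_ix_i=0\}$, with the Euclidean norm. The *imbalance* is $x=q-no\in H$. While no queue is empty, it jumps by $e_i-o$ at rate $\lambda p_i$ and by $-(e_i-o)$ at rate $\mu_i$. The jumps have length below 1 and total rate below 2. The drift is
$$b=\lambda(p-o)-(\mu-o)=p-\mu-\delta(p-o),\qquad\|b\|\le2.\tag{3}$$
When $p$ depends only on $x$, these rates define a Markov process $X$ on all of $H$, which we call the *free process*.

### B. Design Parameters

Fix $r\ge3$, a continuous $\Phi:\Delta\to\Delta$ and a tolerance $\eta\in(0,1/r)$. Let $\Delta_\eta=\{\mu\in\Delta:\mu_{\min}\ge\eta\}$. We make four choices, in order.

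1. Take $\varepsilon\in(0,\eta/4)$ so that points of $\Delta_\eta$ within $4\varepsilon$ of each other have images under $\Phi$ within $\eta$. Let $\nu_1,\dots,\nu_K\in\Delta_\eta$ be an $\varepsilon/8$-net of $\Delta_\eta$. These are the guesses.
2. Take *distinct* unit vectors $a_k\in H$ and numbers $\ell_k\in(0,1)$ so that $o+\ell_ka_k$ lies in $\Delta$ and within $\eta$ of $\Phi(\nu_k)$. A small perturbation makes the directions distinct **because $\dim H\ge2$**.
3. Take $0<\sigma<\min(\eta,\ell_1,\dots,\ell_K)$ with $o+(\ell_k+3\sigma)a_k\in\Delta$ for all $k$. Fix smooth $\chi_k:\mathbb R\to[0,1]$, equal to 1 up to $\ell_k+2\sigma$ and to 0 from $\ell_k+3\sigma$ on.
4. Take $\omega\in(0,\varepsilon/2)$ sufficiently small in terms of the preceding choices.

### C. Details of the Solution: Petals and Ridges

Write $x=s_ka_k+u_kv_k$, where $s_k=a_k\cdot x$, $u_k\ge0$, and $v_k\in H$ is a unit vector orthogonal to $a_k$. When $u_k=0$, use any fixed such vector. For a scale $L$, define
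$$D_k(x)=u_k-\tfrac\omega4\min\{s_k,\ (\ell_k+\sigma)L-s_k\},$$
and the nested sets $P_k\subset S_k\subset\Gamma_k$ by
$$\begin{aligned}P_k&=\{D_k<0\},\\ S_k&=\{0<s_k\le(\ell_k+2\sigma)L,\ u_k\le\omega s_k/2\},\\ \Gamma_k&=\{0<s_k\le(\ell_k+3\sigma)L,\ u_k\le\omega s_k\}.\end{aligned}$$
The *petal* $P_k$ is a thin spindle with one tip at the origin. For small $\omega$ the cones $\Gamma_k$ are disjoint, and on them every coordinate of $o+x/L$ exceeds some $\xi>0$ that does not depend on $L$.

Along each petal we raise a *ridge*
$$\beta_k(s,u)=\sqrt\omega\,\chi_k(s/L)\,s\,\Big(1-\frac u{\omega s}\Big)_+^2\quad(s>0),$$
with $\beta_k=0$ for $s\le0$. Put
$$V(x)=\|x\|+\sum_k\beta_k(s_k,u_k),\qquad g(x)=\frac x{\|x\|}+\sum_k\big(\partial_s\beta_k\,a_k+\partial_u\beta_k\,v_k\big),$$
and $g(0)=0$. Then $g(x)\in H$ and $\|x\|\le V(x)\le2\|x\|$.

> **Algorithm 1. The rule with tolerance $\eta$ and scale $L$**
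>
> 1. Compute $x=q-no$.
> 2. If $x\in P_k$, route with probabilities $p=\nu_k+\varepsilon(wa_k-v_k)$, where $w=1+s_k/L$ if $s_k<\ell_kL$ and $w=-1$ otherwise.
> 3. If $x$ is in no petal, route to a server $i$ that minimizes $g_i(x)$.

Step 2 defines a probability vector because $\sqrt5\,\varepsilon<\eta$. Outside the cones, Step 3 is JSQ.

The control inside a petal is deliberately weak. If $\mu\approx\nu_k$, it carries $x$ to $\ell_kLa_k$ and holds it there. If the guess is wrong, the service process pushes $x$ out of the petal. The ridges then keep $x$ away from the petals while it returns to the origin, where chance selects the next guess.

### D. Theoretical Analysis

Lemmas 3 and 4 concern the free process under Algorithm 1, with $\mu\in\Delta_\eta$ and $0<\delta\le\varepsilon/8$. The positive constants $c,C$ may change from line to line. They depend on the design parameters, but not on $L$, $\mu$, $\delta$ or the starting point.

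**Lemma 3.** *The following hold.*

*(a) Outside the petals, $\mathcal GV\le-\eta/8$ whenever $\|x\|\ge C$.*

*(b) On $S_k\setminus P_k$, $\mathcal GD_k\ge\eta/4$.*

*(c) If $x\notin S_k$ and $\|x\|\le2L$, then $D_k(x)\ge c\|x\|$.*

*Proof.* Outside the petals $p=e_i$, where $g_i$ is minimal. Since $g\in H$, we have $\sum_j(g_j-g_i)\ge\|g-g_i\mathbf 1\|\ge\|g\|$. Hence
$$b\cdot g=-\sum_j\mu_j(g_j-g_i)-\delta g_i\le-\tfrac\eta2\|g\|.\tag{4}$$
On $\Gamma_k$, with $t=u_k/(\omega s_k)$, we have $\partial_u\beta_k=-2\omega^{-1/2}(1-t)\chi_k(s_k/L)$ and $|\partial_s\beta_k|\le A\sqrt\omega$, where $A$ does not depend on $\omega$ or $L$. Thus $g\cdot a_k\ge(1+\omega^2)^{-1/2}-A\sqrt\omega\ge1/2$ there. It follows that $\|g\|\ge1/2$ for every $x\ne0$.

(a) The function $\beta_k$ is nonincreasing in $u\in\mathbb R$, and $u_k(x+y)\ge u_k(x)+v_k\cdot y$. For large $\|x\|$, the gradient of $\beta_k$ is $C/\|x\|$-Lipschitz within distance 1 of $(s_k,u_k)$. Indeed, either $\beta_k$ vanishes there or $s_k\ge\|x\|/2$. Therefore
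$$V(x+y)\le V(x)+g\cdot y+C/\|x\|\qquad(\|y\|\le1).$$
By (4), $\mathcal GV\le-\eta/4+C/\|x\|$.

(b) On $S_k$ we have $g=-\Lambda v_k+g'$ with $\Lambda\ge\omega^{-1/2}$ and $\|g'\|\le2$. By (4), $\Lambda\,v_k\cdot b\ge\frac\eta2(\Lambda-2)-4$ on $S_k\setminus P_k$. Convexity of $u_k$ gives $\mathcal Gu_k\ge v_k\cdot b\ge\eta/2-5\sqrt\omega$. The other term of $D_k$ changes the drift by at most $\omega/2$, and $\omega$ is small.

(c) If $s_k\le0$, then $D_k=u_k+\omega|s_k|/4$. If $s_k>0$ and $u_k>\omega s_k/2$, then $D_k\ge u_k/2\ge c\|x\|$. If $s_k>(\ell_k+2\sigma)L$, then $D_k\ge\omega\sigma L/4$. □

Stop the free process at time $L^2$, or earlier if $\|X\|>2L$. Its *cost* is the amount of time before stopping during which $\|o+X/L-\Phi(\mu)\|>4\eta$.

**Lemma 4.** *There are constants $C_\eta$ and $L_\eta$ such that, for $L\ge L_\eta$ and any starting point, the expected cost is at most $C_\eta L^{3/2}$.*

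*Proof.* We use two elementary facts.

**(E)** Let $F$ have jumps of size at most 2, and let $0<\kappa\le1/2$. Then $\mathcal Ge^{\kappa F}\le(\kappa\,\mathcal GF+8\kappa^2)e^{\kappa F}$. This follows from $e^t\le1+t+t^2$ for $|t|\le1$.

**(U)** If $y\in H$ and $\|y-x\|\le R$, then with probability at least $c(R)>0$ the process started at $x$ is within distance $r$ of $y$ at time 1. It suffices to have no arrival and exactly $\lfloor R-(y-x)_i\rfloor$ service jumps of each type $i$.

*Step 1: The expected cost incurred before leaving a petal is at most $CL^{3/2}$.* We drop the index $k$.

Suppose $\|\nu-\mu\|>4\varepsilon$. By (3), the component of $b$ along $\nu-\mu$ is at least $4\varepsilon-\sqrt5\varepsilon-\varepsilon/8\ge\varepsilon$. The expected exit time is then at most $CL$.

Suppose instead that $\|\nu-\mu\|\le4\varepsilon$. Points of the petal with $s\ge(\ell-\sigma)L$ satisfy $\|x/L-\ell a\|\le2\sigma$, so they incur no cost. For $s<\ell L$, the drift of $s$ has the form $a\cdot b=\lambda\varepsilon(s-s_0)/L$, where $s_0$ does not depend on $x$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to 1 up to $\ell-\sigma/2$ and to 0 from $\ell$ on. Put
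$$\Psi(s)=\int_0^s\theta(t/L)\,\frac{t-s_0}{\sqrt{L+(t-s_0)^2}}\,dt .$$
Then $|\Psi(s)|\le|s|$ and $\Psi''\ge-C/L$, and $\Psi'(s)\,a\cdot b\ge0$ in the petal.

When $s<(\ell-\sigma)L$, we have $\Psi''(t)=L(L+(t-s_0)^2)^{-3/2}>0$ for $|t-s|\le1$. If $|s-s_0|\ge\sqrt L$, the first-order term of $\mathcal G\Psi$ is at least $\lambda\varepsilon/\sqrt{2L}$. Otherwise $\Psi''\ge cL^{-1/2}$ on that interval, and the service jumps contribute a second-order term of at least $cL^{-1/2}\sum_i\mu_i(a\cdot e_i)^2\ge c\eta L^{-1/2}$. So throughout the petal,
$$\mathcal G\Psi\ge cL^{-1/2}\,\mathbf 1\{s<(\ell-\sigma)L\}-C/L .$$
Dynkin's formula, over a time of at most $L^2$, proves the claim.

*Step 2: For a large constant $R$, the process started outside the petals reaches the ball $\|x\|\le R$, or is stopped, within time $CL$ with probability at least $c$.*

Fix a small $\kappa$. By (E) and Lemma 3(b),(c), outside the petals and before stopping,
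$$\mathcal G\sum_ke^{-\kappa D_k}\le Ce^{-c\kappa\|x\|}.$$
By convexity of the exponential and Lemma 3(a), $\mathcal Ge^{-\kappa'V}\ge(\kappa'\eta/8)e^{-2\kappa'\|x\|}$ there for large $\|x\|$. Take $\kappa'=c\kappa/4$. For large $R$, the function
$$W=\sum_ke^{-\kappa D_k}-e^{-\kappa'V}$$
then has $\mathcal GW\le0$ outside the petals when $R<\|x\|\le2L$.

Choose $d$ with $Ke^{-\kappa d}\le1/8$, and require $e^{-\kappa'(R-1)}\le1/8$. First suppose that $\|x\|>R$ and all $D_k(x)\ge d$. Run the process until it enters the ball, enters a petal, or is stopped. At that time $V\ge R-1$, so optional stopping gives $E\sum_ke^{-\kappa D_k}\le1/4$. Hence it ends in a petal with probability at most $1/4$. By Lemma 3(a), the mean duration is at most $32L/\eta$. Markov's inequality proves the claim for such $x$.

Now take any $x$ outside the petals with $R<\|x\|\le2L$. All $D_k(x)$ are nonnegative. By Lemma 3(c), they are at least $cR$ except for at most one index $k$. For that index, apply (U) with $y=x+(d+2r)v_k$. Each $D_j$ is 2-Lipschitz, so for large $R$ this makes every $D_j\ge d$ at time 1.

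*Step 3: A correct petal holds the process.* Choose $k$ with $\|\nu_k-\mu\|\le\varepsilon/8$, and drop the index. In this petal, $b$ is within $\varepsilon/4$ of $\varepsilon(wa-v)$. Thus $\mathcal Gs\ge3\varepsilon/4$ for $s<\ell L$, and $\mathcal Gs\le-3\varepsilon/4$ otherwise. Also $\mathcal Gu\le v\cdot b+1/u$ for $u>0$, so
$$\mathcal GD\le-3\varepsilon/4+1/u+\omega/2\le-\varepsilon/4\qquad\text{when }u\ge4/\varepsilon .$$
For a small fixed $\kappa$, put $A_1=e^{-\kappa\omega s/4}$ and $A_2=e^{-\kappa\omega((\ell+\sigma)L-s)/4}$. Since $e^{\kappa D}\le e^{\kappa u}(A_1+A_2)$, fact (E) gives $\mathcal Ge^{\kappa D}\le C(A_1+A_2)$ throughout the petal.

For $s<\ell L$, (E) gives $\mathcal GA_1\le-cA_1$, while $A_2\le e^{-cL}$. For $s\ge\ell L$ the roles are reversed. Hence, for a large constant $C_1$, the function
$$U=e^{\kappa D}+C_1(A_1+A_2)$$
satisfies $\mathcal GU\le Ce^{-cL}$ in the petal. Outside the petal, $U\ge1$.

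For a large constant $R'$ and all large $L$, we have $U\le1/8$ within distance $r$ of $R'a$. From there, the probability of leaving the petal before stopping is at most $1/8+CL^2e^{-cL}\le1/4$. By Step 1 and Markov's inequality, with probability at least $1/2$ the entire remaining cost is at most $CL^{3/2}$.

*Step 4: Conclusion.* From any starting point, use Step 1 to leave the current petal, if there is one. By Lemma 3(c), for large $R$ the process is then in the ball or outside all petals. Use Step 2 to reach the ball, (U) to approach $R'a_k$, and then Step 3. Stopping along the way only ends the cost.

So the total cost is at most $C_2L^{3/2}$ with probability at least $c_2>0$, uniformly in the starting point. By the strong Markov property, it exceeds $jC_2L^{3/2}$ with probability at most $(1-c_2)^j$. Summing over $j$ proves the lemma. □

We now combine the designs for all tolerances into one rule. The total backlog needs a time of order $L^2$ to change by order $L$, so the search has time to finish.

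**Theorem 1.** *Let $r\ge3$, and let $\Phi:\Delta\to\Delta$ be continuous. There is one stateless rule, independent of $\lambda$ and $\mu$, that is stable for all $\mu\in\Delta$ and $\lambda<1$. For each fixed $\mu$, as $\delta\to0$,*
$$\mathcal E=O(1),\qquad\delta Q\Rightarrow\Phi(\mu)Z,\qquad\delta T_i\Rightarrow\frac{\Phi_i(\mu)}{\mu_i}Z,$$
*where $Z$ is a unit exponential, and the means converge as well. For $\Phi(\mu)=\mu$, all servers have the same limiting response-time law and $J\to1$.*

*Proof.* *The rule.* For $h\ge1$, fix a design with tolerance $\eta_h=1/(r+h)$ and constants $\varepsilon_h,\xi_h,C_{\eta_h},L_{\eta_h}$. Divide the values of $n$ into blocks $[j^{10},(j+1)^{10})$, and put $L=j^{10}$ on block $j$. There, use Algorithm 1 with scale $L$ and the largest $h\le j$ such that
$$L\ge L_{\eta_h},\qquad L^{1/20}\ge\max(C_{\eta_h},8/\varepsilon_h),\qquad\xi_hL>(j+1)^5,\qquad(j+1)^{10}\le2L .$$
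Use JSQ if there is no such $h$. The selected $h$ tends to infinity with $j$.

If $x$ lies in a cone, then $q_i\ge L/r+x_i\ge\xi_hL>\sqrt n$ for every $i$. Outside the cones the rule is JSQ. So the rule is guarded, and Lemma 2 gives stability and $\mathcal E=O(1)$.

*The proportions.* Fix $\mu$ and $M>1$, and run the stationary system for a time $t_*=\delta^{-8/5}$. Call $n$ *central* if $1/(M\delta)\le n\le M/\delta$ and its distance from every tenth power exceeds $\delta^{-17/20}$. Only $O(\delta^{-19/20})$ integers in this range are not central. By Lemma 1 and Markov's inequality, $N(0)$ is central with probability at least $1-2/M-o(1)$.

Let $\tau$ be the first time that a queue is empty or $|N(t)-N(0)|>\delta^{-17/20}$. We claim that
$$\Pr(N(0)\text{ is central},\ \tau\le t_*)\to0 .$$
Until $\tau$, the total is a random walk with rates $\lambda$ and 1. Since $\delta t_*+\sqrt{t_*}=o(\delta^{-17/20})$, Doob's inequality disposes of the second possibility. For the first, a queue must be empty at time 0, or a service must occur in a state with $q_{\min}\le1$ and $n\ge1/(2M\delta)$. By stationarity and (2), this has probability at most $(1+t_*)\,2MC\delta^2\to0$.

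For central $N(0)$ and $t<\tau$, the total stays in one block, and the imbalance is the free process of that block, with $\|X\|\le N\le2L$. Moreover $1/(2M\delta)\le L\le M/\delta$. For small $\delta$ we therefore have $\mu\in\Delta_{\eta_h}$ and $\delta\le L^{-1/20}\le\varepsilon_h/8$. Lemma 4 bounds the expected cost before $\min(\tau,t_*)$ by $L^{31/20}=o(t_*)$. At times that incur no cost,
$$\|Q/N-\Phi(\mu)\|\le4\eta_h+(N-L)/L=o(1).$$
Averaging over $[0,t_*]$ gives $\Pr(\|Q/N-\Phi(\mu)\|>\gamma)\le2/M+o(1)$ for each $\gamma>0$. As $M$ is arbitrary, $Q/N\to\Phi(\mu)$ in probability.

*The limits.* Lemma 1 now gives $\delta Q\Rightarrow\Phi(\mu)Z$ with convergence of means, and $\Pr(Q_i\ge1)\to1$. The claims about $T_i$ follow from its description as a sum of service times, the law of large numbers, and (1). □

We turn to two servers. No shape, symmetry or monotonicity is assumed of the rule, and it may depend on the load.

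**Theorem 2.** *Let $r=2$ and $0<m'<m<1$. For each $\lambda$, let one stateless rule be used under both $\mu=(m,1-m)$ and $\mu'=(m',1-m')$. Suppose that both systems are stable, with excess backlog $o(\log(1/\delta))$ as $\delta\to0$. Then, with primes marking the second system,*
$$\limsup_{\delta\to0}\ \delta\,(EQ_1-EQ_1')\le0 .$$

*Proof.* *a) A dual chain.* Let $\pi$ be the stationary law of the first system. For $n\ge0$ and $-1\le k\le n$, put
$$F(n,k)=\Pr(N=n,\ Q_1\le k),\qquad f(n,k)=\lambda^{-n}F(n,k)-I_1(n),$$
$$I_1(n)=m\sum_{j\le n}\lambda^{-j}\pi(0,j),\qquad I_2(n)=(1-m)\sum_{j\le n}\lambda^{-j}\pi(j,0).$$
By Lemma 1, $\lambda^{-n}\Pr(N=n)=I_1(n)+I_2(n)$. Hence
$$f(n,-1)=-I_1(n),\quad f(n,n)=I_2(n),\quad f(n,k)-f(n,k-1)=\lambda^{-n}\pi(k,n-k).\tag{5}$$

Call $(n,k)$ an *edge* state if $k\in\{-1,n\}$, and an *interior* state otherwise. Define a discrete-time chain as follows.

- From an edge state it steps up. From an interior state it steps up with probability $\lambda/(1+\lambda)$, and down otherwise.
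- An up step leads to $(n+1,k+1)$ with probability $m$, and otherwise to $(n+1,k)$.
- A down step leads to $(n-1,k-1)$ with probability $p=p_1(k,n-1-k)$, and otherwise to $(n-1,k)$.

The function $f$ is harmonic for this chain. At edge states this is immediate from (5). At an interior state, the balance equation for the set $\{q_1+q_2=n,\ q_1\le k\}$ reads
$$\begin{aligned}(1+\lambda)F(n,k)={}&\lambda\big[pF(n-1,k-1)+(1-p)F(n-1,k)\big]\\&+mF(n+1,k+1)+(1-m)F(n+1,k)\\&+m\big[\pi(0,n)-\pi(0,n+1)\big].\end{aligned}$$
The function $\lambda^nI_1(n)$ satisfies the same equation. Subtracting and dividing by $(1+\lambda)\lambda^n$ proves harmonicity.

The dual chain of the second system differs only in having $m'$ in its up steps. By (5), $f'$ is nondecreasing in $k$. Since $m>m'$, the function $f'$ is subharmonic for the first chain. So $f-f'$ is superharmonic for that chain, which is the only one used below.

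*b) Boundary values.* Fix $M>1$, and set
$$\rho=\min(m,1-m),\qquad n_0=\Big\lfloor\frac{\log(1/\delta)}{2\log(1/\rho)}\Big\rfloor,\qquad n_1=\lceil M/\delta\rceil .$$
By Lemma 1 and the hypothesis, $\sum_{j>n_0}\iota(j)\le\delta\mathcal E/n_0=o(\delta)$. Also $\lambda^{-n_0}\to1$ and $\lambda^{-n_1}=O(1)$. Thus, in both systems and uniformly for $n_0\le n\le n_1$,
$$I_1(n)=I_1(n_0)+o(\delta),\qquad\lambda^{-n}\Pr(N=n)=\delta+o(\delta).$$
On these levels, the superharmonic function $z=f-f'+I_1(n_0)-I_1'(n_0)$ therefore satisfies
$$z(n,k)=\lambda^{-n}\big(F(n,k)-F'(n,k)\big)+o(\delta).\tag{6}$$
In particular, $z=o(\delta)$ at the edge states of these levels, and $z\ge-\delta-o(\delta)$ on level $n_1$.

*c) Stopping.* Start the chain at $(n,k)$ with $n_0\le n\le n_1$. Stop it on level $n_1$, or at an edge state of level at least $n_0$. This takes finite mean time, since the chain stays in a finite set and can always step up.

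Whenever the chain reaches an edge below level $n_0$, it follows that edge up to level $n_0$ with probability at least $\rho^{n_0}\ge\sqrt\delta$. Each attempt takes at most $n_0$ steps. So the expected number of steps taken from edge states is at most $n_0\delta^{-1/2}=o(n_1)$.

Steps from interior states decrease the level in expectation. The expected final level is therefore at most $n+o(n_1)$, and the chain stops on level $n_1$ with probability at most $n/n_1+o(1)$. Optional stopping and (6) give, uniformly in $n$ and $k$,
$$F(n,k)-F'(n,k)\ge-\delta\lambda^n\big(n/n_1+o(1)\big).$$

*d) Summation.* For an integer $y\ge0$, take $k=\min(y,n)$ and sum over $n_0\le n\le n_1$. We have $\sum_n\delta\lambda^nn/n_1\le1/M$, and the omitted levels have probability at most $1/M+o(1)$. Hence, uniformly in $y$,
$$\Pr(Q_1>y)\le\Pr(Q_1'>y)+2/M+o(1).$$
Since $M$ is arbitrary, the error is $o(1)$. Integrating the tails gives, for each $A>0$,
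$$\delta EQ_1\le\delta EQ_1'+E(\delta N-A)_++o(1).$$
The uniform integrability in Lemma 1 completes the proof. □

**Corollary 1.** *In Theorem 2, let $m>1/2$ and $m'=1-m$. Then*
$$\limsup_{\delta\to0}\ \min(J,J')\le\frac1{2\,(m^2+(1-m)^2)}<1 .$$
*JSQ has bounded excess backlog and attains this bound.*

*Proof.* Pass to a subsequence along which $\delta EQ_1\to y$ and $\delta EQ_1'\to y'$. By Theorem 2, $y\le y'$, so $y\le1/2$ or $y'\ge1/2$. Since $\delta EN\to1$ in both systems, in one of them the slow server holds at least half of the limiting mean backlog.

By (1), the limiting ratio of its mean response time to that of the fast server is at least $m/(1-m)$. Jain's index decreases in this ratio on $[1,\infty]$, which gives the bound.

JSQ is guarded, so its excess is bounded. It also satisfies $\mathcal G(q_1-q_2)^2\le-2(2\mu_{\min}-\delta)|q_1-q_2|+2$. Thus $E|Q_1-Q_2|=O(1)$, and the ratio tends to exactly $m/(1-m)$. □

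### E. Summary of the Theoretical Results

Let $r\ge2$. A stateless rule that, for every $\mu\in\Delta$, is stable and has $\mathcal E=O(1)$ and $J\to1$ in heavy traffic exists **if and only if $r\ge3$**. For two servers, the bound of Corollary 1 tends to $1/2$ as the speeds separate. This is the smallest value that Jain's index can take.

## V. Comparison in Terms of Fairness

We report exact limits and no simulations. The three-server example of [15] has speeds in the ratio $6:4:3$. At the ideal equilibrium of the LA, with a vanishing barrier, each server is an M/M/1 queue with spare capacity $\delta/3$. JSQ gives each server a third of the backlog in the limit [3], [5].

| Scheme | Observes | Stores | $\lim\delta\,(ET_1,ET_2,ET_3)$ | $\lim J$ |
|---|---|---|---|---|
| Ideal LA equilibrium | Response times | Probabilities and averages | $(3,3,3)$ | $1$ |
| JSQ | Queue lengths | Nothing | $(13/18,\,13/12,\,13/9)$ | $27/29$ |
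| Theorem 1, $\Phi(\mu)=\mu$ | Queue lengths | Nothing | $(1,1,1)$ | $1$ |

In the limit, the new rule has the fairness of the first row and the overall mean delay of the second.

## VI. Conclusion

With three or more exponential servers, a dispatcher that sees the queue lengths needs neither the rates nor any memory to be fair and efficient in heavy traffic. With two servers, a stateless rule whose excess backlog is sublogarithmic cannot improve on the worst-case limiting fairness of JSQ.

We have not shown that the logarithmic threshold in Theorem 2 is the best possible. It also remains open whether a stateless rule can achieve comparable fairness at moderate loads.
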